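# The Exact Price of Infinite σ in Gaussian Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized least squares with a Gaussian kernel often does very well at enormous bandwidths $\sigma$, although in that limit it is only polynomial regression. We determine how much such a bandwidth can lose. Let the data fill a region $D$ of the unit ball $B\subset\mathbb R^d$. For each individual target, any fixed or infinite bandwidth with tuned regularization has risk at most $C_D+o(1)$ times that of the best pair $(\sigma,\lambda)$, up to a nearly parametric additive term. Here $C_D=(2\pi)^d/(d!\,|B|\,|D|)$. The constant is optimal for every symmetric convex body inscribed in $B$. It equals $\pi/2$ for an interval and grows only like $\sqrt{\pi d/2}$ for a ball. The proof uses an *effective degree* attached to each pair $(\sigma,\lambda)$, and a *sum rule* that makes the degrees of freedom obey a monotonicity law on every data set.

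**Keywords:** Tikhonov regularization, Gaussian kernel, flat limit, degrees of freedom, bandwidth selection

## 1. Introduction

From examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$, Tikhonov regularization selects a minimizer of

$$\lambda\|g\|_\kappa^2+\frac1n\sum_{i=1}^n v(g(x_i),y_i)\tag{1}$$

in the reproducing kernel Hilbert space of a kernel $\kappa$. We take the Gaussian kernel $\kappa(x,x')=e^{-|x-x'|^2/2\sigma^2}$. When $v$ is the square loss, the method is regularized least squares (RLS).

Lippert and Rifkin (2006) started from the observation that RLS performs very well with huge $\sigma$ and tiny $\lambda$. They proved that on a fixed data set, with $\lambda\propto\sigma^{-2q}$ and $\sigma\to\infty$, the solution tends to a polynomial of degree $\lfloor q\rfloor$. This says what the method becomes. It does not say why the result should compete with a well-chosen bandwidth, and a limit at fixed $n$ cannot address that question.

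We answer it here. Let $R(\sigma)$ be the risk of RLS at bandwidth $\sigma$ with the best $\lambda$, and let $R(\infty)$ be the risk of least squares with the best polynomial degree. Our main result is that, for any $\sigma_n\in(0,\infty]$ bounded away from zero,

$$R(\sigma_n)\le (C_D+o(1))\inf_\sigma R(\sigma)+o\!\left(\frac{\log^{d+1}n}{n}\right).$$

The comparison holds target by target, against an oracle that chooses both parameters knowing the target. The constant depends on the design only through its support. For symmetric convex $D$ inscribed in $B$, a single $C^\infty$ target attains it. For the ball,

$$C_B=\sqrt\pi\,\frac{\Gamma(d/2+1)}{\Gamma((d+1)/2)}=\frac\pi2,\ 2,\ \frac{3\pi}4,\ \dots\ \sim\sqrt{\frac{\pi d}2}.$$

Two ideas are needed. The first is an explicit *effective degree* $k(\sigma,\lambda)$. For any loss and any finite bandwidth, the solution is close to a polynomial of degree slightly above $k$.

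The second idea shows that RLS must also spend about $k^d/(d!\,C_D)$ degrees of freedom. Fourier analysis gives this when $k\sigma^2$ is small, and polynomial approximation gives it when $k\sigma^2$ is large. In between, the Fourier bound loses a factor exponential in $d$. We cross that range without loss by means of a *sum rule* for Gaussian kernel matrices.

## 2. Notation

### 2.1 Data Sets and Regularization

The points $x_i$ are distinct. After translating and rescaling, they lie in the closed unit ball $B$. We identify a function with its vector of values and write $\langle u,u'\rangle_n=\frac1n\sum_i u_i\overline{u'_i}$. The norm of a matrix is its operator norm.

Fix a compact $D\subset B$ with volume $|D|>0$ and $|\partial D|=0$, and put

$$w=\frac{|B||D|}{(2\pi)^d},\qquad C_D=\frac1{d!\,w}\ge C_B>1.$$

**Definition 1** *Let $\delta=(A\log n/n)^{1/d}$ for a constant $A>0$. Data sets in $D$ are* well spread *if there are $c_1,c_2>0$ such that, for large $n$, every cell of the grid $\delta\mathbb Z^d$ contains at most $c_2n\delta^d$ points, and every cell inside $D$ contains at least $c_1n\delta^d$.*

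Regular grids are well spread. By the Chernoff bound, so are almost all independent samples from a density bounded above and below on $D$, if $A$ is large.

Asymptotic statements refer to $n\to\infty$ along well spread data sets. The parameters and the target may vary with $n$, while $\varepsilon>0$ is small and fixed. Positive constants $c,C$ do not depend on $n$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. A degree $k$ is *admissible* if $k/\log n\to\infty$ and $k\delta\to0$.

For risk statements, $y_i=f(x_i)+\text{noise}$, where the noise is centered and uncorrelated with fixed variance $\tau^2>0$. If $S$ maps $y$ to the fitted values of RLS, the expected value of $\|Sy-f\|_n^2$ is

$$R(\sigma,\lambda)=\|(I-S)f\|_n^2+\frac{\tau^2}n\operatorname{tr}S^2.$$

Theorem 12 treats the risk at a new test point.

### 2.2 Polynomials

Let $\Pi_p$ be the polynomials of degree at most $p$, so that $\dim\Pi_p\sim p^d/d!$. Let $P_p$ be the orthogonal projection onto their value vectors. We define $R(\infty,p)$ by replacing $S$ with $P_p$. Then $R(\sigma)$ is the infimum over the second argument, and

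$$R_*=\inf_{0<\sigma\le\infty}R(\sigma).$$

We write $|q|_1$ for the sum of the absolute values of the monomial coefficients of $q$.

Put $e_\xi(x)=e^{i\xi\cdot x}$. We have the expansion $e^{ir\cos\theta}=J_0(r)+2\sum_{j\ge1}i^jJ_j(r)\cos j\theta$, with $|J_j(r)|\le e^{r\sinh\rho-j\rho}$ for $r\ge0$ and $\rho>0$. Truncating it gives a complex polynomial $q_\xi$ of degree at most $p$ with

$$\eta_p(\xi):=\max_B|e_\xi-q_\xi|\le\frac{2e^{|\xi|\sinh\rho-p\rho}}{e^\rho-1}\qquad\text{for all }\rho>0.\tag{2}$$

We also use two classical inequalities for $q\in\Pi_p$. Bernstein's inequality on $[-1,1]$ is $|q'(x)|\le p(1-x^2)^{-1/2}\max|q|$. Markov's inequality on a convex body $D$ is $\max_D|\nabla q|\le Cp^2\max_D|q|$ (Wilhelmsen, 1974). For convex $D$, it implies that

$$|q|\ge\tfrac12\max_D|q|\quad\text{on some ball of radius }cp^{-2}\text{ inside }D.\tag{3}$$

### 2.3 Kernels

Put $s=\sigma^{-2}$ and normalize the kernel to have integral one:

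$$h_s(x)=\Big(\frac s{2\pi}\Big)^{d/2}e^{-s|x|^2/2}=(2\pi)^{-d}\int e^{-|\xi|^2/2s}e_\xi(x)\,d\xi.$$

The corresponding norm is $\|g\|_h^2=(2\pi)^{-d}\int|\hat g|^2e^{|\xi|^2/2s}d\xi=(2\pi/s)^{d/2}\|g\|_\kappa^2$. Define

$$H=H_s=\Big[\tfrac1nh_s(x_i-x_j)\Big]_{ij},\qquad L=\log\frac{(2\pi\sigma^2)^{d/2}}\lambda.$$

Then $H$ is positive definite, $\lambda\|g\|_\kappa^2=e^{-L}\|g\|_h^2$, and $S=H(H+e^{-L}I)^{-1}$. Evaluating the RLS objective at its minimizer gives

$$\|(I-S)u\|_n^2\le\langle u,(I-S)u\rangle_n=\min_g\big\{\|u-g\|_n^2+e^{-L}\|g\|_h^2\big\}.\tag{4}$$

For an orthogonal projection $P$ on $\mathbb C^n$, let

$$T(P)=\operatorname{tr}(I-P)H=(2\pi)^{-d}\int e^{-|\xi|^2/2s}\|(I-P)e_\xi\|_n^2\,d\xi.$$

Since $S^2\preceq S\preceq I$ and $S\preceq e^LH$,

$$\|(I-P)S\|^2\le e^LT(P),\qquad \operatorname{tr}S\le\operatorname{rank}P+e^LT(P).\tag{5}$$

For well spread data, summing each row of $H$ cell by cell gives

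$$\|H\|\le C\big(1+(\delta/\sigma)^d\big).\tag{6}$$

**Definition 2** *Let $\psi_s(k)=\max_{t\ge0}\{kt-s(\cosh t-1)\}$. The* effective degree *of $(\sigma,\lambda)$ is the solution $k>0$ of $\psi_s(k)=L$ when $L>0$, and is $0$ otherwise.*

The maximum occurs at $\sinh t=k/s$, and there $\psi_s(k)=k(t-\tanh(t/2))$. Consequently

$$\tfrac12kt\le\psi_s(k)\le kt,\qquad k\log(k/s)-k\le\psi_s(k)\le k^2/2s,\tag{7}$$

and $\psi_s(k)\sim k^2/2s$ when $k/s\to0$.

## 3. A Sum Rule and Monotonicity in the Bandwidth

The results of this section are exact and hold for every data set in $B$. Let $u_i$ be Euclidean-orthonormal eigenvectors of $H_s$, with eigenvalues $e^{\ell_i}$. Let $X_a$ be the diagonal matrix of the $a$th coordinates of the data, and put

$$m_{ij}=\sum_{a=1}^d(u_i^\top X_au_j)^2.$$

These numbers are symmetric and nonnegative, and $\sum_jm_{ij}=u_i^\top(\sum_aX_a^2)u_i\le1$.

**Lemma 3 (sum rule)** *For each $i$,*

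$$r_i:=\frac d{2s}-\sum_jm_{ij}\sinh(\ell_i-\ell_j)\ge0,$$

$$e^{-\ell_i}u_i^\top(\partial_sH)u_i=r_i+\sum_jm_{ij}\big(\cosh(\ell_i-\ell_j)-1\big).$$

**Proof** Let $\phi(x)=((s^{|I|}/I!)^{1/2}x^I)_I$, where $I$ runs over multi-indices. Then $E=[e^{sx_i\cdot x_j}]$ is the Gram matrix of the $\phi(x_i)$. The Gram matrix of the $2n$ vectors $\phi(x_i)$ and $s^{-1}\partial_a\phi(x_i)$ is

$$\begin{pmatrix}E&X_aE\\EX_a&X_aEX_a+E/s\end{pmatrix}\succeq0.$$

We have $H=\Theta E\Theta$ with $\Theta$ diagonal, so the same inequality holds with $H$ in place of $E$. Taking a Schur complement gives

$$HX_aH^{-1}X_aH\preceq X_aHX_a+H/s.$$

Evaluate both sides at $u_i$, divide by $2e^{\ell_i}$, and sum over $a$. This proves $r_i\ge0$.

Differentiating entrywise gives

$$\partial_sH=\frac d{2s}H+\sum_a\Big(X_aHX_a-\tfrac12X_a^2H-\tfrac12HX_a^2\Big).$$

Thus $e^{-\ell_i}u_i^\top(\partial_sH)u_i=d/2s+\sum_jm_{ij}(e^{\ell_j-\ell_i}-1)$, which is the second assertion. ∎

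We turn this into an inequality for a smoothed count of eigenvalues. For $W\ge1$, define

$$G(z)=\frac1{1+e^{-z/W}},\qquad Z_W(s,L)=\sum_iG(\ell_i+L),$$

$$\Lambda_W(\beta)=\sup_{\omega\ge0}\Big\{\cosh\omega-1-\beta W\tanh\frac\omega{2W}\,\sinh\omega\Big\}\ge0.$$

**Theorem 4** *If $\beta\ge1/W$, then*

$$\partial_sZ_W\le\frac{\beta d}{2s}Z_W+\Lambda_W(\beta)\,\partial_LZ_W.$$

**Proof** First, for $z\ge z'$,

$$G(z)-G(z')\ge W\tanh\frac{z-z'}{2W}\,\big(G'(z)+G'(z')\big).\tag{8}$$

Indeed, put $a=\tanh(z/2W)$ and $b=\tanh(z'/2W)$. The left side is $(a-b)/2$, and the right side is $\frac{a-b}{1-ab}\cdot\frac{2-a^2-b^2}4$. So (8) follows from $a^2+b^2\ge2ab$.

Write $G_i,G_i'$ for the values at $\ell_i+L$, and let $\omega_{ij}=|\ell_i-\ell_j|$. Since $Z_W$ is the trace of a smooth function of $H$, Lemma 3 gives

$$\partial_sZ_W=\sum_iG_i'r_i+\sum_{i,j}G_i'm_{ij}(\cosh\omega_{ij}-1).$$

Now $G'\le G/W\le\beta G$ and $r_i\ge0$. By the symmetry of $m_{ij}$ and (8),

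$$\begin{aligned}\sum_iG_i'r_i\le\beta\sum_iG_ir_i&=\frac{\beta d}{2s}Z_W-\frac\beta2\sum_{i,j}m_{ij}(G_i-G_j)\sinh(\ell_i-\ell_j)\\&\le\frac{\beta d}{2s}Z_W-\sum_{i,j}G_i'm_{ij}\,\beta W\tanh\frac{\omega_{ij}}{2W}\sinh\omega_{ij}.\end{aligned}$$

Combine the last two displays, using $\sum_jm_{ij}\le1$ and $\sum_iG_i'=\partial_LZ_W$. ∎

The simplest case is a doubling law for the usual degrees of freedom.

**Corollary 5** *For every data set, all $\sigma,\lambda>0$ and all $a\ge1$,*

$$\operatorname{tr}S(\sigma/a,\lambda/a^d)\le a^d\operatorname{tr}S(\sigma,\lambda).$$

**Proof** We have $Z_1=\operatorname{tr}S$. Also $\Lambda_1(1)=0$, because $\tanh(\omega/2)\sinh\omega=\cosh\omega-1$. Hence $s^{-d/2}\operatorname{tr}S$ is nonincreasing in $s$ at fixed $L$. ∎

## 4. Polynomial Behavior at Finite σ

We next justify the name "effective degree". Put

$$T_p=(2\pi)^{-d}\int e^{-|\xi|^2/2s}\eta_p(\xi)^2\,d\xi\ \ge\ T(P_p).$$

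**Theorem 6** *Take any data set in $B$ and any loss $v\ge0$, and let $\bar v=\frac1n\sum_iv(0,y_i)$. Every minimizer of (1) is within $(\bar ve^LT_p)^{1/2}$ of $\Pi_p$, uniformly on $B$. If the effective degree $k$ is positive and $\sinh t=k/s$, then*

$$e^LT_p\le\frac{4e}{(e^{t/2}-1)^2}\Big(\frac{s(k+1)}{2\pi}\Big)^{d/2}e^{-(p-k)t}.\tag{9}$$

*In particular, $e^LT_p$ is negligible if $k\le n$, $L/\log n\to\infty$ and $p\ge(1+\varepsilon)k$.*

**Proof** Comparison with the zero function shows that a minimizer $g$ has $\|g\|_h^2\le\bar ve^L$. In the formula $g=(2\pi)^{-d}\int\hat g(\xi)e_\xi\,d\xi$, replace $e_\xi$ by $q_\xi$ and take real parts. Cauchy–Schwarz gives the first assertion.

For (9), use (2) with $\rho=t/2$, together with

$$2|\xi|\sinh\frac t2\le\frac k{k+1}\,\frac{|\xi|^2}{2s}+\Big(1+\frac1k\Big)s(\cosh t-1).$$

Here $s(\cosh t-1)=kt-L\le k$, and what remains is a Gaussian integral. The last assertion follows because (7) gives $t\ge L/k$ and $s\le k^2/2L$. ∎

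If $\lambda\propto\sigma^{-2q}$ and $\sigma\to\infty$, then $k\to q+d/2$ and the right side of (9) is $O(\sigma^{-2(p+1-q)})$. This recovers the degree $\lfloor q\rfloor$ of Lippert and Rifkin, with a bound independent of the data set.

The next lemma compares biases, even when $L$ grows slowly.

**Lemma 7** *Suppose that $L\to\infty$ and the effective degree $k$ is admissible. Let $p=\lceil(1+\varepsilon)k\rceil$. Then for large $n$, uniformly in $f$,*

$$\|(I-P_p)f\|_n\le(1+o(1))\|(I-S)f\|_n+\|f\|_n/n.$$

**Proof** The left side is at most $\|(I-S)f\|_n+\|(I-P_p)Sf\|_n$. If $L/\log n\to\infty$, apply (5) and Theorem 6. Passing to subsequences, we may otherwise assume $L=O(\log n)=o(k)$. Since $S=e^LH(I-S)$, it suffices to prove $\|(I-P_p)H\|=o(e^{-L})$.

By (7), $s\le k^2$, so $\sigma\ge\delta$. Split the Fourier integral for $H$ at $|\xi|=\Omega:=(1+\varepsilon/2)k$, writing $H=H^<+H^>$. Define $\theta$ by $1-\theta=(1+\varepsilon/2)^{-1}$. Then

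$$0\preceq H^>\preceq e^{-(1-\theta)\Omega^2/2s}H_{s/\theta}.$$

By (6) and (7), $\|H^>\|\le Ce^{-(1+\varepsilon/2)L}$.

For the other part, fix $\rho>0$ with $(1+\varepsilon/2)\sinh\rho<(1+\varepsilon)\rho$. By (2) and (6),

$$\|(I-P_p)H^<\|^2\le\|H\|\operatorname{tr}(I-P_p)H^<\le Ck^de^{-ck}=o(e^{-2L}).\qquad∎$$

When $k/s$ is large, there is a converse: polynomials of degree below $k$ are left essentially unpenalized.

**Lemma 8** *Suppose that $k$ is admissible, $k/s\to\infty$ and $L\ge\psi_s(k)$. For large $n$, every polynomial $q$ of degree at most $(1-\varepsilon)k$ satisfies $\|(I-S)q\|_n\le e^{-k}\|q\|_n$.*

**Proof** Put $z=s|x|^2/2$, $m=\lfloor\varepsilon k/4\rfloor$, and

$$g=e^{-z}\,q\sum_{j\le m}z^j/j!.$$

On $B$ we have $|g-q|\le|q|(s/2)^{m+1}/(m+1)!\le e^{-2k}|q|$, because $k/s\to\infty$.

The polynomial $e^zg$ has degree at most $(1-\varepsilon/2)k$. By Lemma 14, it satisfies $|e^zg|_1\le e^{sd/2}|q|_1\le C^k\|q\|_n$. The functions $e^{-z}(s^{|I|}/I!)^{1/2}x^I$ are orthonormal for $\|\cdot\|_\kappa$ (Steinwart et al., 2006), and $I!\le k^{|I|}$ when $|I|\le k$. Therefore

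$$\|g\|_h^2\le C^k(k/s)^{(1-\varepsilon/2)k+d/2}\|q\|_n^2.$$

By (7), $e^{-L}\le e^k(k/s)^{-k}$. So $e^{-L}\|g\|_h^2\le e^{-3k}\|q\|_n^2$ for large $n$, and (4) finishes the proof. ∎

## 5. Counting Degrees of Freedom

We now prove the central estimate. It places no condition on the ratio $k/s$.

**Theorem 9** *Suppose that $k$ is admissible, $L\to\infty$ and $L\ge\psi_s(k)$. For each fixed $\theta<1$, at least $(1-o(1))wk^d$ eigenvalues of $S$ exceed $\theta$. In particular,*

$$\operatorname{tr}S^2\ge(1-o(1))wk^d.$$

*If $k/s\to\infty$, then $w$ may be replaced by the larger number $1/d!$.*

**Proof** By passing to subsequences, we may assume that $k/s$ has a limit in $[0,\infty]$. In each case we let $\varepsilon\to0$ at the end.

*Case 1: $k/s\to\infty$.* By Lemma 14, evaluation is injective on $\Pi_{\lfloor(1-\varepsilon)k\rfloor}$. Apply Lemma 8 and the min-max principle.

*Case 2: $k/s\to0$.* Take $\Omega=(1-\varepsilon)k$, so that $\Omega^2/2s\le(1-\varepsilon)L$ for large $n$. Lemma 13 supplies $(1-o(1))w\Omega^d$ eigenvalues of $e^LH$ that are at least $ce^{\varepsilon L}$. The corresponding eigenvalues of $S$ tend to one.

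*Case 3: the limit is finite and positive.* Rename the given parameters $k_0,s_0$. Put $\sinh t_0=k_0/s_0$ and $\gamma=k_0t_0$, and fix $t_1\in(0,\lim t_0)$. We shrink the bandwidth along the curve

$$k=\frac\gamma t,\qquad s=\frac\gamma{t\sinh t},\qquad\beta=\frac2{1+t\coth t},\qquad t_1\le t\le t_0.$$

Regard these quantities as functions of $s\in[s_0,s_1]$, and write $\psi(s)$ for $\psi_s(k)$ along the curve. We have $\sinh t=k/s$ throughout, and

$$\frac{d\log k}{d\log s}=\frac\beta2,\qquad\psi'(s)=\frac\beta2\,t\sinh t-(\cosh t-1).\tag{10}$$

Let $\Lambda_\infty(\beta)=\sup_{\omega\ge0}\{\cosh\omega-1-\frac\beta2\omega\sinh\omega\}$. The expression in braces has derivative $\sinh\omega\,[1-\frac\beta2(1+\omega\coth\omega)]$, so it is maximal at $\omega=t$. Thus $\psi'(s)=-\Lambda_\infty(\beta)$.

The values of $\beta$ stay in a fixed interval $[\beta_0,1]$ with $\beta_0>0$. On that interval, $\Lambda_W\to\Lambda_\infty$ uniformly as $W\to\infty$. To see this, note that $\beta_0W\tanh(\omega/2W)\ge1$ once $W$ and $\omega$ are large. The suprema can therefore be restricted to a fixed bounded range of $\omega$, where the convergence is uniform.

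Since $\gamma/s_1=t_1\sinh t_1$ is constant, we can fix $W\ge1/\beta_0$, independently of $n$, with $\Lambda_W\le\Lambda_\infty+\varepsilon\gamma/s_1$ on $[\beta_0,1]$. Define

$$\widetilde L(s)=\psi(s)-\varepsilon\gamma(1+s/s_1),\qquad Z(s)=Z_W(s,\widetilde L(s)).$$

Then $\widetilde L'\le-\Lambda_W(\beta)$, so Theorem 4 gives $Z'\le\beta dZ/2s$. By (10), **$Z/k^d$ is nonincreasing along the curve.**

At $s_1$, (7) gives $\widetilde L(s_1)\ge(\frac12-2\varepsilon)\gamma$. Apply Lemma 13 with $\Omega^2=(1-6\varepsilon)\gamma s_1$. This $\Omega$ is comparable to $k_0$, and $\Omega^2/2s_1=(\frac12-3\varepsilon)\gamma$. Hence $Z(s_1)\ge(1-o(1))w\Omega^d$. Monotonicity yields

$$Z(s_0)\ge(1-o(1))\,wk_0^d\Big(\frac{(1-6\varepsilon)t_1}{\sinh t_1}\Big)^{d/2}.$$

Finally, $\widetilde L(s_0)\le L-\varepsilon\gamma$. The indices with $\ell_i+L\le\varepsilon\gamma/2$ therefore contribute at most $ne^{-\varepsilon\gamma/2W}=o(1)$ to $Z(s_0)$. Every other index contributes at most one, and gives an eigenvalue of $S$ above $1-e^{-\varepsilon\gamma/2}$. Let $\varepsilon\to0$ and $t_1\to0$. ∎

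## 6. The Price of Infinite σ

Put $\Delta=(\log n)^{d+1}/n$.

**Theorem 10** *Let the data be well spread in $D$. Suppose that $c\le\|f\|_n\le C$ and $R_*=o(\log^{-2}n)$. For any bandwidths $\sigma_n\in(0,\infty]$ bounded away from zero,*

$$R(\sigma_n)=(1+o(1))R(\infty)+o(\Delta),\tag{11}$$

$$R(\sigma_n)\le(C_D+o(1))R_*+o(\Delta).\tag{12}$$

The condition on $R_*$ says only that some tuning learns the target at a modest rate. By Jackson's theorem, it holds for every Hölder continuous target.

**Proof** Put $k_{\min}=(\log n)^{1+1/(2d)}$. This degree is admissible, and $k_{\min}^d/n=o(\Delta)$.

*Step 1.* Consider any sequence of finite pairs with $R:=R(\sigma,\lambda)=o(\log^{-2}n)$. We show that

$$R(\infty)\le(C_D+o(1))R+o(\Delta),\tag{13}$$

and that $C_D$ can be replaced by $1$ if $\sigma$ is bounded away from zero.

Since $\|(I-S)f\|_n\ge\|f\|_n/(1+e^L\|H\|)$, we have $e^L\|H\|\to\infty$. Keeping only the diagonal entries of $H$ in its Frobenius norm, we get

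$$\operatorname{tr}S^2\ge\frac{\operatorname{tr}H^2}{4\|H\|^2}\ge\frac{cs^d}{n\|H\|^2}.$$

If $\sigma<\delta$, then (6) gives $R\ge c(n\delta^d)^{-2}$, contrary to assumption. So for large $n$ we have $\sigma\ge\delta$ and $\|H\|=O(1)$, and hence $L\to\infty$.

Let $k$ be the effective degree. Because $nR\delta^d\to0$, there is an admissible $k'$ with $k'^d/(nR)\to\infty$. Theorem 9 rules out $k\ge k'$ for large $n$. Hence $k\delta\to0$.

Suppose that $k\ge k_{\min}$, and take $p=\lceil(1+\varepsilon)k\rceil$. Theorem 9 gives

$$\dim\Pi_p\le(1+\varepsilon)^d(C_D+o(1))\operatorname{tr}S^2.$$

If $\sigma$ is bounded away from zero, then $k/s\to\infty$, and this holds with $1$ in place of $C_D$. This compares the variances, and Lemma 7 compares the biases.

If $k<k_{\min}$, decrease $\lambda$ until $k=k_{\min}$. The bias can only decrease, Lemma 7 applies, and the polynomial variance is $o(\Delta)$. Letting $\varepsilon\to0$ proves (13).

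*Step 2.* By Step 1, $R(\infty)\le(C_D+o(1))R_*+o(\Delta)=o(\log^{-2}n)$. Let $p$ attain $R(\infty)$. Then $\operatorname{rank}P_p=o(\delta^{-d})$. The argument with $k'$, now using the injectivity in Lemma 14, shows that $p\delta\to0$. Increasing $p$ to $\lceil k_{\min}\rceil$ if necessary costs $o(\Delta)$. We may thus assume that $p$ is admissible, so that $\operatorname{rank}P_p=\dim\Pi_p$.

At a finite bandwidth $\sigma_n$, choose $\lambda$ with effective degree $k=p/(1-\varepsilon)$. Lemma 8 gives

$$\|(I-S)f\|_n\le\|(I-P_p)f\|_n+e^{-k}\|f\|_n.$$

By (7), $L/\log n\to\infty$. So (5) and Theorem 6 give

$$\operatorname{tr}S^2\le\dim\Pi_{\lceil(1+\varepsilon)k\rceil}+o(1).$$

Letting $\varepsilon\to0$, we obtain $R(\sigma_n)\le(1+o(1))R(\infty)+o(\Delta)$. This proves (12). Step 1, applied at $\sigma_n$, supplies the other half of (11). ∎

The constant cannot be improved. The hypothesis below covers every centrally symmetric convex body, once it is centered and scaled to circumradius one.

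**Theorem 11** *Suppose that $D$ is convex and contains $\pm u$ for a unit vector $u$. There are a fixed $C^\infty$ target and a sequence of sample sizes along which $R_*/\Delta\to\infty$ and $R(\sigma_n)/R_*\to C_D$, for all $\sigma_n$ as in Theorem 10.*

**Proof** Put $n_j=2^{j!}$, $k_j=\log^3n_j$, and

$$f(x)=3+\sum_{j\ge1}n_j^{-1/4}\sin(k_j\,u\cdot x).$$

Then $f$ is smooth and $1\le f\le5$. Take $n=n_j$ and $k=k_j$. The terms after the $j$th have a negligible sum, and the earlier ones have frequencies $o(k)$.

*An upper bound for $R_*$.* Choose $L=\log^2n$ and $s=(1+\varepsilon)^2k^2/2L$. Let $\theta=\varepsilon/(1+\varepsilon)$ and $\chi=1_{2B}*h_{\theta s}$. Then $1-\chi$ is negligible on $B$. For $|\xi|\le k$, the inequality $|\zeta+\xi|^2\le|\zeta|^2/\theta+(1+\varepsilon)k^2$ gives

$$\|\chi e_\xi\|_h^2\le C\int e^{-|\zeta|^2/\theta s+|\zeta+\xi|^2/2s}\,d\zeta\le Cs^{d/2}e^{L/(1+\varepsilon)}.$$

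Use $\chi$ times the $j$th partial sum of $f$ in (4). The bias is negligible.

For the variance, cover $D$ by finitely many disjoint cubes $Q$ of a fixed side $r$, with total volume at most $(1+\varepsilon)|D|$. Consider the functions that, on each $Q$, are trigonometric polynomials with period $(1+\varepsilon)r$ in each variable and frequencies of length at most $(1+3\varepsilon)k$. Let $P$ project onto their value vectors. Counting lattice points gives $\operatorname{rank}P\le(1+O(\varepsilon))wk^d$.

Let $Q'$ be the period cube concentric with $Q$, and put $\chi_Q=1_{Q'}*h_k$. The periodic translates of $\chi_Q$ sum to one. Hence the periodization of $\chi_Qe_\xi$ differs from $e_\xi$ on $Q$ by at most $2(1-\chi_Q)\le Ce^{-ck}$. Its Fourier coefficient at $\zeta$ is $O(e^{-|\zeta-\xi|^2/2k})$. Therefore

$$\|(I-P)e_\xi\|_n\le Ce^{-ck}\qquad\text{for }|\xi|\le(1+2\varepsilon)k.$$

Larger frequencies contribute at most $Cs^{d/2}e^{-cL}$ to $e^LT(P)$. Since $L=o(k)$, the whole of $e^LT(P)$ is negligible. By (5), on letting $\varepsilon\to0$,

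$$R_*\le(1+o(1))\,\tau^2wk^d/n.\tag{14}$$

*A lower bound for $R(\infty)$.* Let $q$ have degree at most $(1-\varepsilon)k$, and let $z$ be the Taylor polynomial of $\sin(k\,u\cdot x)$ of degree $\lceil4k\rceil$. Approximating the earlier terms of $f$ by (2), we can write

$$f-q=n^{-1/4}(z-\tilde q)+\text{a uniformly negligible function},\qquad\deg\tilde q\le(1-\varepsilon)k.$$

Put $\eta=\max_D|z-\tilde q|$. Apply Bernstein's inequality to $\tilde q$ and to $z-\tilde q$ at the midpoint of the segment $[-u,u]$:

$$k=\partial_uz(0)\le(1-\varepsilon)k(1+\eta+o(1))+\lceil4k\rceil\eta.$$

Thus $\eta\ge\varepsilon/6$. By (3) and Definition 1, $|z-\tilde q|\ge\eta/2$ at a fraction at least $ck^{-2d}$ of the data. So $\|f-q\|_n^2\ge cn^{-1/2}k^{-2d}$, which is much larger than $k^d/n$.

For degrees above $(1-\varepsilon)k$, Lemma 14 bounds the variance below by $\tau^2\dim\Pi_{\lfloor(1-\varepsilon)k\rfloor}/n$. Hence

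$$R(\infty)\ge(1-o(1))\,\tau^2k^d/(d!\,n).$$

Since $k^d/(n\Delta)\to\infty$, the result follows from (14) and Theorem 10. ∎

The same constant governs prediction at new points. For a design distribution $\mu$, let $\widetilde R$ be the expected squared $L^2(\mu)$ error of the fitted function, conditional on the $x_i$. At $\sigma=\infty$ we allow the degrees with $\dim\Pi_p\le n$, for which the fit is almost surely unique.

**Theorem 12** *Let $D$ be convex, and let the $x_i$ be independent draws from a distribution $\mu$ on $D$ whose density is bounded above and below. Let $f\ne0$ be fixed and continuous, with*

$$E_p:=\operatorname{dist}_{L^2(\mu)}(f,\Pi_p)=O(p^{-\alpha})\quad\text{for some }\alpha>d.$$

*Then (11) and (12) hold for $\widetilde R$, in probability. Theorem 11 also holds for $\widetilde R$.*

**Proof** All estimates here are in probability. Taking $p\asymp n^{1/(2\alpha+d)}$ gives $R(\infty)=o(n^{-2/3})$. So Theorem 10 applies, and $R_*$ and $R(\sigma_n)$ are also $o(n^{-2/3})$.

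Put $K=\lceil n^{0.42/d}\rceil$ and $M=\lceil n^{0.45/d}\rceil$. Call $(\sigma,\lambda)$ *moderate* if $\sigma^d\ge n^{-0.4}$ and its effective degree is at most $K$. Call $(\infty,p)$ moderate if $p\le K$.

*The two risks agree on moderate pairs.* By (3), $\max_D|q|\le Cp^d\|q\|_\mu$ for $q\in\Pi_p$. An orthonormal basis $\varphi_j$ of $\Pi_M$ therefore satisfies $\sum_j\varphi_j^2\le Cn^{0.9}$ on $D$. By Theorem 1 of Cohen et al. (2013), its empirical Gram matrix is farther than $\eta\in(0,1)$ from $I$ with probability at most $2\dim\Pi_M\exp(-c\eta^2n^{0.1})$. Thus $\|q\|_n^2=(1+o(1))\|q\|_\mu^2$ uniformly on $\Pi_M$.

Let $z$ be the residual of the $L^2(\mu)$ projection of $f$ onto $\Pi_M$. Summing over the degrees $2^jM$ gives $\max_D|z|\le C\sum_j(2^jM)^{d-\alpha}\le C$. Consequently

$$\operatorname{Var}\|z\|_n^2\le CE_M^2/n,\qquad\mathbb E\sum_j\langle z,\varphi_j\rangle_n^2\le Cn^{-0.1}E_M^2.$$

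It follows that $\|f-q\|_n^2=(1+o(1))\|f-q\|_\mu^2+o(\Delta)$ uniformly on $\Pi_M$.

For a finite moderate pair, $L\le\psi_s(K)$, and (7) gives $\psi_s(K)\ge c\min(K,K^2/s)\ge n^c$. By Theorem 6, the fit to any bounded response vector is uniformly within a negligible distance of $\Pi_M$. Apply this to the response $f$ to compare the biases, and to the $n$ coordinate vectors to compare the variances. We obtain

$$\widetilde R=(1+o(1))R+o(\Delta)\quad\text{uniformly over moderate pairs.}\tag{15}$$

*Other pairs have $\widetilde R\ge n^{-0.61}$.* Suppose first that $\sigma^d\ge n^{-0.4}$ but the degree exceeds $K$. Expanding in eigenvectors of $H$ shows that both variances increase with $L$. At $\sigma=\infty$ they increase with $p$, by the Gauss–Markov theorem. Reduce the degree to $K$ and use Theorem 9 or Lemma 14, with the variance comparison above. Both $R$ and $\widetilde R$ are at least $cn^{-0.58}$.

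Now let $N:=\sigma^{-d}>n^{0.4}$, and let $g$ be the fit to the noiseless responses. Since $\|g\|_\mu^2\le C\|g\|_h^2\le Ce^L$, the bias is bounded below unless $L\ge-C$. When $L\ge-C$, (6) bounds the variance below by

$$\frac{\tau^2\sum_i\int h_s(x-x_i)^2\,d\mu(x)}{n^2(\|H\|+e^{-L})^2}\ge\frac{cN}{n(1+N\delta^d)^2}.$$

This exceeds $n^{-0.61}$ when $N\le n^{1.6}$.

For $N>n^{1.6}$, put $\varrho^d=n^{-1.55}$. With probability tending to one, no data point has two others within distance $\varrho$, and all pairwise distances exceed $n^{-3/d}$. Up to negligible entries, $[\kappa(x_i,x_j)]$ is then block diagonal with blocks of size at most two, and its least eigenvalue is at least $n^{-7}$. The kernel expansion coefficients of $g$ are thus $O(n^8)$. So $g$ is negligible at distance more than $\varrho$ from the data. That set has $\mu$-measure tending to one, and the bias is again bounded below.

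Together with (15), these bounds give

$$\widetilde R(\sigma_n)=(1+o(1))R(\sigma_n)+o(\Delta),\qquad\widetilde R_*\ge(1-o(1))R_*-o(\Delta).$$

This transfers Theorem 10. Theorem 11 transfers as well, because its target is smooth and the pair used in (14) is moderate. ∎

## 7. Prior Work

Flat limits on a fixed data set were found by Driscoll and Fornberg (2002) for interpolation and by Keerthi and Lin (2003) for support vector machines. Lippert and Rifkin (2006) treated general convex losses. Barthelmé et al. (2023) developed the theory for Gaussian processes, and observed empirically that the limit can be a good approximation even when the kernel is far from flat. These results do not compare its risk with that of a tuned bandwidth.

For growing samples, Eberts and Steinwart (2013) proved nearly minimax rates with shrinking bandwidths. The closest statistical result is that of Lin and Reimherr (2025), who obtained minimax Sobolev rates with a fixed bandwidth. Such rates describe the worst member of a class, up to constants, and leave open an unbounded gain from tuning on a particular target. Theorems 10 and 11 identify the largest such gain. Dhillon et al. (2013) gave a target-by-target comparison of ridge regression with projection onto its own principal components. In our comparison the projection does not depend on the kernel.

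Avron et al. (2017) and Janz et al. (2026) bounded the worst-case degrees of freedom of Gaussian kernel matrices. The latter found the exact order at fixed bandwidth, and the argument for the trace bound in (5) appears in their Theorem 1. Aggarwal and Alman (2022) used Chebyshev expansions to find optimal polynomial degrees for approximating the exponential. The factor $\pi/2$ between polynomial and Fourier resolution is familiar in numerical analysis (Hale and Trefethen, 2008). Theorem 9 is what shows that no intermediate bandwidth does better.

Combining a commutator sum rule with differentiation in a parameter is an idea from the spectral theory of Schrödinger operators (Harrell and Stubbe, 1997; Stubbe, 2010). To our knowledge, the hyperbolic sum rule for kernel matrices and its consequences in Section 3 are new.

## 8. Discussion

Lippert and Rifkin reported long ranges of nearly equal validation performance in the $(\sigma,\lambda)$ plane. The proof of Theorem 10 produces such a valley for the risk. A single effective degree $k$ is asymptotically optimal at every bandwidth above a fixed level, along the curve

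$$\log(1/\lambda)=(2k-d)\log\sigma+k\log(2k/e)+O(1).$$

Up to $o(\Delta)$, the floor of this valley is asymptotically level and lies within the factor $C_D$ of the global minimum.

They also asked whether low-rank approximations of Gaussian kernel matrices merely recover polynomial behavior. Suppose that $k$ is admissible and $L/\log n\to\infty$. By (5) and Theorem 6, the eigenvectors of $[\kappa(x_i,x_j)/n]$ with eigenvalue above $\lambda$ lie negligibly close to $\Pi_{\lceil(1+\varepsilon)k\rceil}$. By Theorem 9, the dimension of that space is at most $(1+\varepsilon)^dC_D+o(1)$ times their number. In this sense the answer is yes, even at small bandwidths.

The risk theorems concern the square loss, fixed dimension and full-dimensional designs. Their additive term can dominate for analytic targets. The constant $C_D$ is large when $D$ occupies little of its enclosing ball, as a high-dimensional cube does, and Theorem 11 shows that this loss is real. Theorem 6 covers the hinge loss, but we do not know the corresponding sharp constant for support vector machines.

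## Appendix A

We prove here the two sampling facts used above. The first follows the trace argument of Landau (1967).

**Lemma 13** *If $\Omega\to\infty$ and $\Omega\delta\to0$, then, uniformly in $s$, at least $(1-o(1))w\Omega^d$ eigenvalues of $H_s$ are at least $(c_1/8)e^{-\Omega^2/2s}$.*

**Proof** Let $\mathcal B$ be the space of $g\in L^2(\mathbb R^d)$ with spectrum in $|\xi|\le\Omega$. Its reproducing kernel is $b(x-x')$, where $b(x)=\Omega^db_1(\Omega x)$ and $b_1(0)=\int b_1^2=|B|/(2\pi)^d$. The Fourier representation gives

$$H_s\succeq e^{-\Omega^2/2s}\,[b(x_i-x_j)/n].$$

The nonzero eigenvalues of the last matrix are those of the form $\|g\|_n^2$ on $\mathcal B$.

Fix a compact $D'$ of positive volume in the interior of $D$. The form $\int_{D'}|g|^2$ on $\mathcal B$ has eigenvalues $\nu_j\in[0,1]$ with $\sum\nu_j=b(0)|D'|$. By dominated convergence,

$$\sum\nu_j^2=\Omega^d\int b_1(z)^2\,|D'\cap(D'+z/\Omega)|\,dz\sim b(0)|D'|.$$

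Hence the number of $\nu_j\ge\frac12$ is at least $\sum\nu_j-2\sum\nu_j(1-\nu_j)\sim b(0)|D'|$.

On a grid cell $Q$, the Sobolev and Poincaré inequalities bound the oscillation of $g$:

$$\delta^d(\operatorname{osc}_Qg)^2\le C\sum_{1\le|I|\le d}\delta^{2|I|}\int_Q|\partial^Ig|^2.$$

Sum over the cells meeting $D'$, which lie in $D$ for large $n$. Since $\|\partial^Ig\|_2\le\Omega^{|I|}\|g\|_2$, we get

$$\int_{D'}|g|^2\le\frac2{c_1}\|g\|_n^2+C(\Omega\delta)^2\|g\|_2^2.$$

So $\|g\|_n^2\ge(c_1/8)\|g\|_2^2$ on the span of the eigenfunctions with $\nu_j\ge\frac12$. Apply the min-max principle and let $|D'|\to|D|$. ∎

The second is a discrete Remez inequality, of the kind studied by Yomdin (2011).

**Lemma 14** *If $p\ge1$ and $p\delta\to0$, then for large $n$ every $q\in\Pi_p$ satisfies $|q|_1\le C^p\sqrt n\,\|q\|_n$. In particular, $\operatorname{rank}P_p=\dim\Pi_p$.*

**Proof** Choose a closed ball in the interior of $D$, and change coordinates so that it becomes $B$. This changes $|q|_1$ by a factor at most $C^p$. Assume $q\ne0$ and let $m=\max_{|x|\le1/2}|q|$. Expanding $q$ in products of Chebyshev polynomials on a small cube gives

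$$\max_B|q|\le|q|_1\le C^pm.$$

Put $\Phi=(1-|x|^2)^pq$. Since $\max_B|\Phi|\ge(3/4)^pm$, a maximizer $x^*$ of $|\Phi|$ on $B$ satisfies $1-|x^*|^2\ge c$. Bernstein's inequality along chords gives $|\nabla\Phi|\le Cp\max_B|\Phi|$ in a neighborhood of $x^*$ of fixed radius. Some data point $x_i$ lies within $O(\delta)$ of $x^*$, and $p\delta\to0$. Hence

$$\sqrt n\,\|q\|_n\ge|q(x_i)|\ge|\Phi(x_i)|\ge\tfrac12(3/4)^pm.\qquad∎$$
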